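# Quantum query algorithms for the permanent via matrix scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix scaling is a standard tool for approximating the permanent, and van Apeldoorn, Gribling, Li, Nieuwboer, Walter and de Wolf showed that a quantum computer can find a coarse scaling without reading the whole matrix. We ask whether this speed-up reaches the permanent itself. The usual reduction does not carry it over, because for a matrix with zeros a coarse scaling says very little about the permanent.

We show that $\widetilde O(n^{1.5}/\sqrt\varepsilon)$ quantum queries approximate the permanent of a non-negative $n\times n$ matrix within a factor $e^{\varepsilon n}$. The entries have polylogarithmic bit size, and the zeros may lie anywhere. In particular, for every $\gamma>0$, a factor $\exp(n^\gamma)$ takes subquadratically many queries. The bound becomes $\widetilde O(\sqrt{mn/\varepsilon})$ if the non-zero entries lie among $m$ known positions. These are bounds on queries, not on running time.

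For constant $\varepsilon$ the algorithm is optimal up to logarithmic factors: $\Omega(\sqrt{mn})$ quantum queries, or $\Omega(m)$ classical queries, are needed even for matrices that are already scaled to $\ell_1$-error $2/n$.

## 1 Introduction

### 1.1 Matrix scaling and the permanent

The permanent of a non-negative $n\times n$ matrix is $\operatorname{per}A=\sum_{\sigma\in S_n}\prod_iA_{i\sigma(i)}$. For a 0/1 matrix it counts the perfect matchings of a bipartite graph. Passing to the scaling $A(x,y)=(A_{ij}e^{x_i+y_j})$ multiplies the permanent by a known factor, and a doubly stochastic matrix has permanent between $e^{-n}$ and $1$ [Ego81, Fal81]. This is how Linial, Samorodnitsky and Wigderson [LSW00] obtained an $e^n$-approximation.

Van Apeldoorn et al. [vAGL+21] list this application among the motivations for their quantum Sinkhorn algorithm, which finds a scaling with $\ell_1$-error $\delta$ in time $\widetilde O(\sqrt{mn}/\delta^4)$. The application, however, needs very small $\delta$. Consider the matrix with $\mu$ on the diagonal and $1$ just above it. After normalization it has $\ell_1$-error at most $1/n$ with respect to uniform marginals, whatever the value of $\mu$. Yet its permanent is $\mu^n$. No known quantum scaling algorithm is sublinear at error $1/n$, and at sufficiently high precision none can be [GN22]. This leads to our question:

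> How well can a quantum algorithm approximate the permanent with far fewer queries than the matrix has entries?

### 1.2 Known algorithms

If the whole matrix is read, the permanent can be approximated within $1+\varepsilon$ in randomized polynomial time [JSV04]. Deterministic polynomial-time algorithms have recently reached $(1+\varepsilon)^n$ [DJ26] and $e^{o(n)}$ [KLM26].

We know of two relevant results with fewer queries. For entrywise-positive matrices the scaling vectors are bounded, so the algorithms of [vAGL+21, GN22] nearly minimize the scaling potential, which gives a $2^{O(n)}$-approximation. For 0/1 matrices, Blikstad et al. [BBE+22] decide whether the permanent is non-zero with $O(n^{1.5}\log^2n)$ queries, nearly matching a lower bound of Zhang [Zha04].

| Matrices | Approximation factor | Queries | References |
|---|---|---|---|
| General | $1+\varepsilon$ | $n^2$ | classical [JSV04] |
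| Entrywise positive | $2^{O(n)}$ | $\widetilde O(n^{1.5})$ | via scaling [vAGL+21, GN22] |
| 0/1 | zero versus non-zero | $\widetilde O(n^{1.5})$ | [BBE+22] |
| **General** | $e^{\varepsilon n}$ | $\widetilde O(n^{1.5}/\sqrt\varepsilon)$ | **Theorem 3.1** |

*Table 1: Query bounds for approximating the permanent.*

### 1.3 First contribution: a quantum algorithm for the permanent

> Suppose the non-zero entries of $A$ lie among $m$ known positions. Then $\widetilde O(\sqrt{mn/\varepsilon})$ quantum queries suffice to approximate $\operatorname{per}A$ within a factor $e^{\varepsilon n}$, with probability at least $2/3$.

Thus the query budget of one constant-error scaling buys a better approximation than an *exact* scaling guarantees. The proof has three parts.

First, we split a scaled matrix into a heavy part, with at most $K\approx1/\varepsilon$ entries per row, and a light part. We show that the heavy entries and the *row sums* of the light part give an upper bound on the permanent. At one particular scaling this bound is tight up to $\exp(O(n\log K/K))$. The two inequalities extend those of Bregman [Bre73] and van der Waerden, up to lower-order terms.

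Second, we search for a good scaling with cutting planes, estimating the light part from a sample. A fresh sample in every round would be too expensive. We therefore fix the randomness once, and make each newly read entry shrink the search space by a constant factor. Only $\widetilde O(n/\varepsilon)$ entries are ever read.

Third, Grover search finds these entries, and no negative answer has to be obtained twice.

Several ideas come from earlier work. Rescaled sums over all matchings approximate the permanent in [GK10, DJ26, KLM26]. Weights built from permanental minors appear in [JSV04], and stable polynomials were brought to permanent inequalities by Gurvits [Gur08]. The amortized search is that of Lin and Lin [LL16], and [BBE+22] combined such a search with cutting planes. Our additions are the two-sided bound for split matrices and the sampling scheme, which together take this approach from deciding to counting.

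The algorithm uses unbounded classical computation between queries. We do not know whether its dependence on $\varepsilon$ is optimal.

### 1.4 Second contribution: a lower bound for scaled matrices

> For every constant $C$, approximating the permanent within $C^n$ takes $\Omega(\sqrt{mn})$ quantum queries and $\Omega(m)$ classical queries. This holds even if the permanent is promised to be positive and the matrix is already scaled to $\ell_1$-error $2/n$.

The proof adapts the connectivity lower bound of Dürr, Heiligman, Høyer and Mhalla [DHHM06].

**Organization.** Section 2 fixes the model and states the permanent inequalities. Section 3 analyzes the algorithm in terms of one subroutine, which Section 4 implements. Section 5 proves the lower bound, and Appendix A proves the inequalities.

## 2 Preliminaries

### 2.1 Notation and conventions

We write $r(A)$ and $c(A)$ for the vectors of row and column sums, and $A^{ij}$ for $A$ with row $i$ and column $j$ deleted. For $w=(x,y)\in\mathbb R^{2n}$ we put $A(w)=A(x,y)$, so that
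$$\ln\operatorname{per}A(w)=\ln\operatorname{per}A+\langle\mathbf 1,w\rangle .$$
A *splitting* of $B$ is a decomposition $B=H+L$ into non-negative matrices. We write $t^+=\max\{t,0\}$ and $\rho(a\|b)=b-a+a\ln(a/b)$. Applying $\ln t\le t-1$ to $t=\sqrt{b/a}$ gives
$$\rho(a\|b)\ge(\sqrt a-\sqrt b)^2.\tag{2.1}$$

### 2.2 Input model

The input is a matrix $A\in[0,1]^{n\times n}$, $n\ge2$, whose non-zero entries are at least a known $\mu>0$. They lie in a known set $E\subseteq[n]^2$ of size $m\ge n$. A query returns one entry, and queries may be made in superposition. In the sparse model of [vAGL+21] the set $E$ is itself hidden behind an oracle, and there our algorithm applies with $m=n^2$.

Put $\Lambda=\ln n+\ln\ln(3/\mu)$. The notation $\widetilde O$ hides polylogarithmic factors in $n$ and $1/\mu$.

**Assumptions on the instances.** We may assume $1/n\le\varepsilon\le1$, since for smaller $\varepsilon$ we can afford to read the whole input.

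We first read the diagonal and replace its zeros by $\eta=\mu^ne^{-3n}/n!$. This increases the permanent by at most $\mu^ne^{-3n}$, while the original permanent is either $0$ or at least $\mu^n$. It therefore suffices to approximate the new permanent within $e^{\varepsilon n/2}$, and to output $0$ if the estimate is below $\mu^ne^{-2n}$. In Sections 3 and 4, $A$ denotes the modified matrix and $\Pi=\ln\operatorname{per}A\ge n\ln\eta$.

### 2.3 Matching sums and bounds on the permanent

For a non-negative matrix $H$ and vectors $u,v$, let
$$Z(H;u,v)=\sum_M\ \prod_{(i,j)\in M}H_{ij}\prod_{\text{rows }i\notin M}u_i\prod_{\text{columns }j\notin M}v_j ,$$
where $M$ ranges over all partial matchings of rows to columns. Note that $Z(H;u,0)=\operatorname{per}H$. For entrywise-positive $u$, define
$$\Phi(H,u)=\max_{v\ge0}\ \{\ln Z(H;u,v)-\langle\mathbf 1,v\rangle\}.$$
We will use $u_i$ as a stand-in for the light part of row $i$. The next three lemmas are proved in Appendix A.

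**Lemma 2.1 (Upper bound).** *Let $B=H+L$ be a splitting and $K\ge1$. If $u>0$ satisfies $u_i\ge r_i(L)$ and $u_i\ge K\max_jL_{ij}$ for all $i$, then*
$$\ln\operatorname{per}B\le\Phi(H,u)+\frac nK\bigl(1+\ln(K+1)\bigr).$$

**Lemma 2.2 (Lower bound).** *Let $\operatorname{per}A>0$ and*
$$y^*_j=\ln\frac{\sum_i\operatorname{per}A^{ij}}{\operatorname{per}A}.$$
*For every $x\in\mathbb R^n$ and every splitting $A(x,y^*)=H+L$ with $r(L)>0$,*
$$\Phi(H,r(L))\le\ln\operatorname{per}A(x,y^*).$$

Since $\Phi(0,u)=\sum_i\ln u_i-n$, the case $H=0$ gives bounds of Bregman and van der Waerden type. It is important that one vector $y^*$ works for all splittings, because the algorithm changes its splitting from round to round.

To describe how $\Phi$ varies, fix $H$, a vector $\hat u>0$, and a maximizer $v$ for $\Phi(H,\hat u)$. Draw $M$ with probability proportional to its term in $Z(H;\hat u,v)$. Let $p_{ij}$ be the probability that $(i,j)\in M$, and $a_i=1-\sum_jp_{ij}$ the probability that row $i$ is unmatched.

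**Lemma 2.3 (Perturbation).** *Let $u>0$ and $q_i=u_i/\hat u_i$. For all $x,y\in\mathbb R^n$,*
$$\Phi(H(x,y),u)\ge\Phi(H,\hat u)+\sum_{i,j}p_{ij}(x_i+y_j)+\sum_ia_i\ln q_i,\tag{2.2}$$
$$\Phi(H,u)\le\Phi(H,\hat u)+\sum_i\Bigl(a_i\ln q_i+\ln q_i+\frac1{q_i}-1\Bigr).\tag{2.3}$$

## 3 A cutting-plane algorithm for the permanent

The main result of this section is the following.

**Theorem 3.1.** *Let $A$ be an input as in Section 2.2, and let $\varepsilon\in(0,1]$. There is a quantum algorithm that makes*
$$O\Bigl(\Lambda^{5/2}\sqrt{mn\ln(2/\mu)/\varepsilon}\Bigr)$$
*queries and, with probability at least $2/3$, outputs a number between $e^{-\varepsilon n}\operatorname{per}A$ and $e^{\varepsilon n}\operatorname{per}A$.*

Fix an integer $2\le K\le n$, and let $T=\lceil C_1nK\Lambda\rceil$ for a sufficiently large constant $C_1$.

**The target.** The analysis uses a point $w^*=(x^*,y^*)$ that the algorithm does not know. Take $y^*$ from Lemma 2.2, and choose each $x_i^*$ so that $B^*=A(w^*)$ satisfies
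$$\sum_j\bigl(\min\{1,B^*_{ij}\}+B^*_{ij}/K\bigr)=5K.\tag{3.1}$$
This is possible because the left side increases continuously from $0$ to $\infty$ with $x_i^*$. It follows that $K\le r_i(B^*)\le5K^2$.

Expanding the permanent along column $j$ gives $y_j^*\ge0$, and clearly $y^*_j\le\ln(n!/\eta^n)$. Together with $A_{ii}\ge\eta$, these bounds give $\|w^*\|_\infty\le R-1$ for a known integer $R=O(n^2\ln(n/\mu))$. Let
$$\mathcal G=[-R,R]^{2n}\cap\tfrac1n\mathbb Z^{2n},\qquad\text{so that}\qquad\ln|\mathcal G|=O(n\Lambda).$$

**The sample.** Draw independent thresholds $\tau_{ij},\tau'_{ij}$ uniformly from $(0,1]$. Let $\bar A_{ij}$ be $A_{ij}$ rounded up to an integer power of $2$, with zeros left unchanged. An entry is *$\tau$-flagged at $w=(x,y)$* if
$$\bar A_{ij}e^{x_i+y_j}\ge\tau_{ij},$$
and similarly for $\tau'$. To each non-zero entry we attach the convex penalty
$$\psi_{ij}(x,y)=\bigl(1+\ln(\bar A_{ij}/\tau_{ij})+x_i+y_j\bigr)^+ .$$
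The penalty is at least $1$ wherever the entry is $\tau$-flagged.

**The subroutine.** From the flagged entries we compute a direction $g$ and an estimate $U$. Section 4 proves the following guarantee.

**Proposition 3.2.** *There are quantities $g(w)\in\mathbb R^{2n}$ and $U(w)\in\mathbb R$ with these properties.*

1. *$\|g(w)\|_1\le4n$. The vector $g(w)$ is determined by $w$ and the positions, values and thresholds of the entries $\tau$-flagged at $w$. Computing $U(w)$ additionally requires the $\tau'$-flagged entries.*
2. *With probability at least $19/20$ over $\tau$, the following holds for every $w\in\mathcal G$: with probability at least $1-1/(20T)$ over $\tau'$,*
$$U(w)\ge\Pi-O(n\Lambda/K)\quad\text{and}\quad U(w)+\langle g(w),w^*-w\rangle\le\Pi+O(n\Lambda/K).$$

> **Algorithm 1.**
>
> 1. Set $S=\emptyset$, and let $\pi$ be the indicator function of $[-R,R]^{2n}$.
> 2. For $t=1,\dots,T$, let $\bar w_t$ be the centroid of $\pi$, and round it down coordinatewise to $w_t\in\mathcal G$.
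>    - *Reading round.* If some entry outside $S$ is $\tau$-flagged at $w_t$, take the lexicographically first such $(i,j)$. Read it, add it to $S$, and multiply $\pi$ by $e^{-\psi_{ij}}$.
>    - *Cutting round.* Otherwise compute $g(w_t)$, and multiply $\pi$ by the indicator of $\{w:\langle g(w_t),w-\bar w_t\rangle\le0\}$.
> 3. Read all entries outside $S$ that are $\tau'$-flagged at $w_t$ for some cutting round $t$. Abort if there are more than $20T$.
> 4. Return the minimum of $U(w_t)$ over the cutting rounds, or abort if there were none.

### 3.1 Potential argument

Our potential is $\int\pi$. The function $\pi$ stays log-concave, so we can use Grünbaum's inequality in the following form [LV07]: a closed half-space containing the centroid of a log-concave density has mass at least $1/e$.

Call a cutting round *good* if $\langle g(w_t),w^*-w_t\rangle\ge-8$.

**Lemma 3.3.** *With probability at least $19/20$ over $\tau$, there is a good round.*

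*Proof.* Let $\Psi=\sum_{i,j}\psi_{ij}(w^*)$, summed over the non-zero entries. For $b>0$,
$$\int_0^1\bigl(1+\ln(b/\tau)\bigr)^+d\tau\le\min\{eb,\ 2+(\ln b)^+\}.$$
We apply this with $b=\bar A_{ij}e^{x^*_i+y^*_j}\le2B^*_{ij}\le10K^2$. It gives $\mathbb E\,\psi_{ij}(w^*)=O(\ln K)\min\{1,B^*_{ij}\}$. By (3.1) and Markov's inequality, $\Psi=O(nK\ln K)$ with probability at least $19/20$.

Assume this bound, and suppose that no round is good. We claim that every round multiplies the potential by at most $4/5$. In a cutting round $g(w_t)\ne0$, so at least a $1/e$ fraction of the mass is removed. In a reading round, $w_t\le\bar w_t$ implies that $\psi_{ij}\ge1$ on a half-space containing $\bar w_t$. The potential is then multiplied by at most $1-e^{-1}(1-e^{-1})<4/5$.

On the other hand, no cut meets the cube $w^*+[-1/n,0]^{2n}$. Indeed, for $w$ in this cube,
$$\langle g(w_t),w-\bar w_t\rangle\le\langle g(w_t),w^*-w_t\rangle+4n\cdot\tfrac2n<0 .$$
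The penalties are coordinatewise non-decreasing, so $\pi\ge e^{-\Psi}$ on the cube at all times. Hence
$$n^{-2n}e^{-\Psi}\le(4/5)^T(2R)^{2n},$$
which is false when $C_1$ is large enough. ∎

Next we show that the second sample is no larger than the first in expectation, even though the points $w_t$ depend on $\tau$.

**Lemma 3.4.** *Step 3 aborts with probability at most $1/20$.*

*Proof.* Fix an entry $(i,j)$ and all thresholds in $\tau$ except $\tau_{ij}$. Consider the run of step 2 in which this entry is never flagged. Let $f$ be the maximum of $\min\{1,\bar A_{ij}e^{x_i+y_j}\}$ over the points $(x,y)$ of its cutting rounds, with $f=0$ if there are none.

If $(i,j)$ does not enter $S$ in the actual run, then the two runs coincide. In that case the entry is unflagged in every cutting round, so $\tau_{ij}>f$. Consequently $\Pr[(i,j)\in S]\ge f$. Also in that case, step 3 must read the entry exactly when $\tau'_{ij}\le f$.

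So the probability that step 3 must read $(i,j)$ is at most $f\le\Pr[(i,j)\in S]$. Averaging over the other thresholds and summing over entries bounds the expected number of such entries by $\mathbb E|S|\le T$. Markov's inequality finishes the proof. ∎

### 3.2 Query complexity

*Proof of Theorem 3.1.* Take $K=\lceil C_2\Lambda/\varepsilon\rceil$ for a large constant $C_2$. If $nK\ge m$, read the whole input, which takes $m\le\sqrt{mnK}$ queries. Otherwise $K<n$, and we run Algorithm 1.

*Correctness.* The points $w_t$ are independent of $\tau'$. By a union bound, with probability at least $16/20$ there is a good round, the algorithm does not abort, and the inequalities of Proposition 3.2 hold in every cutting round.

Every cutting round then has $U(w_t)\ge\Pi-O(n\Lambda/K)$, and a good round has $U(w_t)\le\Pi+8+O(n\Lambda/K)$. For large $C_2$, the returned value is therefore within $\varepsilon n/2$ of $\Pi$. We exponentiate it and finish as in Section 2.2.

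*Queries.* Off the diagonal, whether an entry is flagged is either known to be false or equal to one of the bits
$$[\,\bar A_{ij}\ge2^{-k}\,],\qquad(i,j)\in E,\quad0\le k\le\lfloor\log_2(1/\mu)\rfloor .$$
The same holds for the condition in step 3. There are $N=O(m\ln(2/\mu))$ such bits, and each can be evaluated with $O(1)$ queries. The diagonal is already known.

Steps 2 and 3 thus consist of $O(T)$ searches for the first $1$ in a known list of bits. Before each search, delete from the list all bits known to be $0$. Let $d$ be the position of the first $1$, or one more than the length of the list if there is none. Quantum minimum finding [DH96] on prefixes of doubling length determines $d$ with $O(\Lambda\sqrt d)$ queries. The factor $\Lambda$ pays for enough repetitions that all searches succeed with probability at least $19/20$.

A search reveals $d-1$ new zeros, so these numbers sum to at most $N$. By Cauchy–Schwarz, the total number of queries is
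$$O\bigl(\Lambda\sqrt{T(T+N)}\bigr).$$
This also covers reading the diagonal and the $O(T)$ entries found. We stop the algorithm if a failed search makes it exceed this budget. Since $T=O(n\Lambda^2/\varepsilon)$ and $T=O(m\Lambda)$, the stated bound follows. The success probability is at least $3/4$. ∎

The same algorithm extends the near-linear communication protocol of [BBE+22] from deciding to approximate counting.

**Corollary 3.5.** *Suppose the edges of a bipartite graph with $n$ vertices on each side are divided between two parties. Using shared randomness and $O(n\log^3n/\varepsilon)$ bits of classical communication, they can approximate the number of perfect matchings within $e^{\varepsilon n}$, with probability at least $2/3$.*

*Proof.* Here $\mu=1$. If $K\ge n$, the parties exchange their adjacency matrices. Otherwise they exchange the diagonal and run Algorithm 1. For each of the $O(T)$ searches, each party announces its first eligible edge, using $O(\log n)$ bits. ∎

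## 4 Implementation of the subroutine

In this section we prove Proposition 3.2. A row sum estimated from about $K$ samples has relative error $1/\sqrt K$, but we can afford only about $1/K$ per row. The construction makes the error of the first sample enter at second order.

### 4.1 The direction and the estimate

Fix $w\in\mathcal G$ and let $B=A(w)$. Let $\theta_i$ be the maximum of $1$ and the $K$-th largest entry in row $i$ of $B$. Define
$$L_{ij}=\min\{B_{ij},\theta_i\},\qquad H=B-L,\qquad\ell_i=r_i(L)>0.$$
Each row of $H$ has fewer than $K$ non-zero entries. If $\theta_i>1$, then at least $K$ entries in row $i$ of $L$ equal $\theta_i$. Hence
$$K\max_jL_{ij}\le\max\{\ell_i,K\}.\tag{4.1}$$

Put $\hat L_{ij}=L_{ij}$ if $B_{ij}\ge1$. Otherwise let $\hat L_{ij}$ be the indicator of $B_{ij}\ge\tau_{ij}$. Let $\hat\ell_i=r_i(\hat L)$, and define $\ell_i'$ in the same way from $\tau'$. Both are unbiased estimates of $\ell_i$.

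Call row $i$ *thick* if $\hat\ell_i\ge2K$, and *thin* otherwise. Set
$$\hat u_i=\hat\ell_i\ \text{ for thick rows},\qquad\hat u_i=4K\ \text{ for thin rows}.$$
Choose a maximizer for $\Phi(H,\hat u)$ by a fixed rule, and let $p_{ij},a_i$ be as in Section 2.3. Let $P_{ij}=p_{ij}+a_i\hat L_{ij}/\hat\ell_i$ in thick rows, and $P_{ij}=p_{ij}$ in thin rows. Finally, define
$$g(w)=\bigl(r(P)-\mathbf 1,\ c(P)-\mathbf 1\bigr),$$
$$U(w)=\Phi(H,\hat u)+\sum_{i\text{ thick}}a_i\Bigl(\frac{\ell'_i}{\hat\ell_i}-1\Bigr)-\langle\mathbf 1,w\rangle .$$

Every entry with $B_{ij}\ge1$ or $\hat L_{ij}\ne0$ is $\tau$-flagged, and the row sums of $P$ are at most $1$. This proves part 1 of the proposition. For the analysis, let $\bar U(w)$ be $U(w)$ with each $\ell'_i$ replaced by $\ell_i$.

### 4.2 Concentration on the grid

Let $d_{ij}=(x^*_i-x_i)+(y^*_j-y_j)$. Transport the splitting to the target by setting
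$$H^*=H(w^*-w),\qquad L^*=L(w^*-w),\qquad\ell_i^*=r_i(L^*),$$
so that $B^*=H^*+L^*$. We measure the sampling error in row $i$ by
$$\kappa_i=\rho(\hat\ell_i\|\ell_i),\qquad V_i=\sum_j\hat L_{ij}\bigl(d_{ij}-\ln(\ell^*_i/\ell_i)\bigr).$$

**Lemma 4.1.** *With probability at least $19/20$ over $\tau$, we have $\sum_i(\kappa_i+V_i^+)=O(n\Lambda)$ simultaneously for all $w\in\mathcal G$.*

*Proof.* For fixed $w$, the matrices $L$ and $L^*$ are deterministic. For any reals $t_j$,
$$\mathbb E\exp\Bigl(\sum_jt_j\hat L_{ij}\Bigr)\le\exp\Bigl(\sum_jL_{ij}(e^{t_j}-1)\Bigr).$$
Taking all $t_j$ equal gives the Chernoff bound $\Pr[\kappa_i>s]\le2e^{-s}$. Taking $t_j=d_{ij}-\ln(\ell^*_i/\ell_i)$ makes the right side equal to $1$, so $\Pr[V_i>s]\le e^{-s}$.

Thus $W_i=\kappa_i+V_i^+$ satisfies $\Pr[W_i>s]\le3e^{-s/2}$, which gives $\mathbb E\,e^{W_i/4}\le4$. The rows are independent, so $\sum_iW_i$ exceeds $4\ln(20\cdot4^n|\mathcal G|)=O(n\Lambda)$ with probability at most $1/(20|\mathcal G|)$. Now take a union bound over $\mathcal G$. ∎

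### 4.3 Analysis of the estimate

The next two lemmas hold for every value of $\tau$.

**Lemma 4.2.** $\ \bar U(w)\ge\Pi-\frac1K\bigl(n+n\ln(K+1)+12\sum_i\kappa_i\bigr)$.

*Proof.* Let $u_i=\max\{\ell_i,K\}$ for thick rows and $u_i=\max\{\ell_i,4K\}$ for thin rows. By (4.1) and Lemma 2.1,
$$\Pi+\langle\mathbf 1,w\rangle\le\Phi(H,u)+\tfrac nK(1+\ln(K+1)).$$
Apply (2.3), and call its $i$-th summand $F_i$. It suffices to show that $F_i\le12\kappa_i/K$ for thin rows, and that $F_i\le a_i(\ell_i/\hat\ell_i-1)+12\kappa_i/K$ for thick rows.

We drop the index $i$. By (2.1), if one of $\ell,\hat\ell$ is at least twice the other, then $\kappa\ge\max\{\ell,\hat\ell\}/12$. There are four cases.

- *Thin, $\ell\le4K$.* Here $q=1$ and $F=0$.
- *Thin, $\ell>4K$.* Here $q=\ell/(4K)>1$ and $\ell>2\hat\ell$. So $F\le2\ln q\le\ell/(2K)\le6\kappa/K$.
- *Thick, $\ell<K$.* Here $q=K/\hat\ell<1$ and $\hat\ell>2\ell$. So $F\le\hat\ell/K-1\le12\kappa/K-1$. This suffices because $a(\ell/\hat\ell-1)\ge-1$.
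- *Thick, $\ell\ge K$.* Here $q=\ell/\hat\ell$, and $a\ln q\le a(q-1)$. Put $s=\sqrt q$. Using $\ln q\le2(s-1)$ and (2.1),
$$\ln q+\frac1q-1\le\frac{(s-1)^2(2s+1)}{s^2}\le3\max\{(s-1)^2,(1/s-1)^2\}\le\frac{3\kappa}{\min\{\ell,\hat\ell\}}\le\frac{3\kappa}K.\qquad∎$$

**Lemma 4.3.** $\ \bar U(w)+\langle g(w),w^*-w\rangle\le\Pi+\frac1K\bigl(n+\sum_i(\kappa_i+V_i^+)\bigr)$.

*Proof.* Let $u^*_i=\ell^*_i+r_i(B^*)/K$. Apply Lemma 2.2 to the splitting $(1+1/K)B^*=H^*+(L^*+B^*/K)$. It gives
$$\Phi(H^*,u^*)\le\Pi+\langle\mathbf 1,w^*\rangle+n/K.\tag{4.2}$$

In each row, $L^*$ and $B^*$ differ in fewer than $K$ positions. Hence $\ell_i^*\ge\sum_j\min\{1,B^*_{ij}\}-K$, and (3.1) gives $u^*_i\ge4K$. So $u_i^*\ge\hat u_i$ in thin rows. Using $u_i^*\ge\ell_i^*$ in thick rows, we obtain from (2.2)
$$\Phi(H^*,u^*)\ge\Phi(H,\hat u)+\sum_{i,j}p_{ij}d_{ij}+\sum_{i\text{ thick}}a_i\ln\frac{\ell^*_i}{\hat\ell_i}.\tag{4.3}$$
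For a thick row, the definitions of $\kappa_i$ and $V_i$ give the identity
$$\ln\frac{\ell^*_i}{\hat\ell_i}=\Bigl(\frac{\ell_i}{\hat\ell_i}-1\Bigr)+\sum_j\frac{\hat L_{ij}}{\hat\ell_i}d_{ij}-\frac{\kappa_i+V_i}{\hat\ell_i}.$$
Substitute this into (4.3) and compare with (4.2). The claim follows from $0\le a_i\le1$, $\hat\ell_i\ge2K$, and
$$\sum_{i,j}P_{ij}d_{ij}-\langle\mathbf 1,w^*-w\rangle=\langle g(w),w^*-w\rangle.\qquad∎$$

*Proof of Proposition 3.2, part 2.* Fix $\tau$ as in Lemma 4.1. By Lemmas 4.2 and 4.3, the two inequalities hold for $\bar U$ on all of $\mathcal G$. It remains to bound
$$U(w)-\bar U(w)=\sum_{i\text{ thick}}a_i(\ell'_i-\ell_i)/\hat\ell_i .$$
As a function of $\tau'$, this is a sum of independent mean-zero terms, one per entry, each at most $1/(2K)$ in absolute value. By (2.1) we have $\ell_i\le2\hat\ell_i+2\kappa_i$. So the variance is at most
$$\sum_{i\text{ thick}}\frac{\ell_i}{\hat\ell_i^2}\le\frac nK+\frac{\sum_i\kappa_i}{2K^2}=O(n\Lambda/K).$$
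Since $\ln(20T)=O(\Lambda)$, Bernstein's inequality gives $|U(w)-\bar U(w)|=O(\Lambda\sqrt{n/K})$ with probability at least $1-1/(20T)$. This is $O(n\Lambda/K)$ because $K\le n$. ∎

## 5 A quantum query lower bound for the permanent

We use the adversary bound in the following form.

**Lemma 5.1 ([Amb02, Theorem 6.1]).** *Let $X,Y$ be disjoint non-empty sets of inputs, with a relation between them in which every input has at least $\Delta$ partners. For an input $D$ and a position $z$, let $\lambda(D,z)$ count the partners that differ from $D$ at $z$. Suppose that $\lambda(D,z)\lambda(D',z)\le\lambda$ whenever $D,D'$ are partners differing at $z$. Then distinguishing $X$ from $Y$ with bounded error takes $\Omega(\Delta/\sqrt\lambda)$ quantum queries.*

**Theorem 5.2.** *Let $C\ge1$ and $0<\mu<C^{-4}$. Let $s$ be a positive multiple of $8$, let $k\ge1$, and put $n=2(ks+2k+2)$. There is a set $E$ of $m=\Theta(ns)$ positions for which approximating the permanent within $C^n$ takes $\Omega(\sqrt{mn})$ quantum queries and $\Omega(m)$ randomized queries.*

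*This holds for inputs $A\in\{0,\mu,1\}^{n\times n}$ such that $\operatorname{per}A>0$ and both marginals of $A/((1+\mu)n)$ are within $\ell_1$-distance $2/n$ of uniform.*

*Proof.* We build a directed graph $D$ on vertices $\alpha_0,\dots,\alpha_k$ and $\beta_0,\dots,\beta_k$, blocks $V_1,\dots,V_k$ of size $s$, and $n/2$ further vertices. The further vertices form the interior of a fixed *return path* from $\alpha_k$ to $\alpha_0$.

For each $h\in[k]$, the graph contains two disjoint paths from $\{\alpha_{h-1},\beta_{h-1}\}$ to $\{\alpha_h,\beta_h\}$. Their interiors partition $V_h$, and each has at least $s/4$ vertices. Call block $h$ *crossed* if its path from $\alpha_{h-1}$ ends at $\beta_h$.

Let $A=D+\mu I$, identifying $D$ with its adjacency matrix. Let $E$ consist of the diagonal, the return path, and the sets
$$(V_h\cup\{\alpha_{h-1},\beta_{h-1}\})\times(V_h\cup\{\alpha_h,\beta_h\}).$$
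All rows of $A$ but one sum to $1+\mu$, and the same holds for columns. So $A$ satisfies the promise.

If the number of crossed blocks is odd, then $D$ is a single path and $\operatorname{per}A=\mu^n$. If it is even, then $D$ has a cycle through the return path and $\operatorname{per}A\ge\mu^{n/2}$. A $C^n$-approximation distinguishes the two cases.

*Quantum bound.* A *switch* takes one arc from each of the two paths of a block and exchanges their heads. It changes the parity of the number of crossed blocks. Two valid graphs are partners if they differ by a switch.

Choose the arcs so that one new path receives between $s/8$ and $s/4$ interior vertices from each old path. The result is always valid, so every graph has at least $ks^2/64$ partners. A present arc is removed by at most $s+1$ switches. An absent arc $(i,j)$ is created by at most one switch, since that switch must remove the arc leaving $i$ and the arc entering $j$. Lemma 5.1 gives $\Omega(ks^2/\sqrt s)=\Omega(\sqrt{mn})$.

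*Classical bound.* Fix an odd instance. In any block, add one arc from a vertex that comes after the return path to a vertex that comes before it. This creates a cycle through the return path and preserves the promise. There are at least $ks^2/16=\Omega(m)$ such arcs, and a bounded-error algorithm must query each of their positions with probability at least $1/3$ on the odd instance. ∎

## A Proofs of the permanent inequalities

### A.1 Facts about matching sums

Write $\partial_i=\partial/\partial u_i$ and $\partial'_j=\partial/\partial v_j$. From the definition of $Z$,
$$\frac{\partial Z}{\partial H_{ij}}=\partial_i\partial'_jZ,\qquad\sum_iu_i\partial_iZ=\sum_jv_j\partial'_jZ.\tag{A.1}$$
The second identity holds because a matching misses equally many rows and columns.

The Heilmann–Lieb theorem [HL72] says that $Z(H;u,v)\ne0$ whenever all $u_i$ and $v_j$ have positive real part. Consider
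$$Q_H(\sigma,v)=Z(H;1/\sigma,v)\prod_i\sigma_i .$$
This polynomial is multi-affine, homogeneous of degree $n$, and has non-negative coefficients. By Heilmann–Lieb and homogeneity it is *real stable*: it does not vanish when all variables have positive imaginary part. We use two standard consequences.

First, a multi-affine real stable polynomial satisfies $Q\,\partial_a\partial_bQ\le\partial_aQ\,\partial_bQ$ at every real point, for any two variables $a,b$ [Brä07]. Substitute $u=1/\sigma$. At every real point with $u>0$ and $Z>0$, we get
$$\partial_i\partial'_j\ln Z\ge0,\qquad\partial'_j\partial'_k\ln Z\le0.\tag{A.2}$$

Second, for real $z$ the polynomial $s\mapsto Q_H(z+s\mathbf 1)$ has $n$ real roots. By Gårding's theorem [Går59], the set $\mathcal C_H$ of those $z$ for which all roots are negative is an open convex cone. On this cone $Q_H$ is positive and log-concave, and $Q_H$ vanishes on its boundary. The cone contains every $z\ge0$ with $Q_H(z)>0$, so it is closed under adding non-negative vectors.

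### A.2 Proof of Lemma 2.1

We gradually exchange the row weights for the light entries. For $t\in[0,1]$, put $b_t=1+1/K-t$ and
$$G(t,v)=\ln Z(H+tL;\,b_tu,\,v)-\langle\mathbf 1,v\rangle,\qquad\phi(t)=\max_{v\ge0}G(t,v).$$
Taking $v=0$ shows that $\phi(1)\ge\ln\operatorname{per}B$. Since $Z$ has degree at most $n$ in $u$, we also have $\phi(0)\le\Phi(H,u)+n/K$.

The maximizers lie in a compact set independent of $t$, the function $e^G$ is smooth, and $\phi$ is bounded below. Hence $\phi$ is Lipschitz. At almost every $t$, its derivative equals $\partial G/\partial t$ at any maximizer $v$.

At such a maximizer, $\partial'_j\ln Z\le1$ for all $j$. By (A.1), (A.2) and the two hypotheses on $u$,
$$\begin{aligned}\frac{\partial G}{\partial t}&=\sum_{i,j}L_{ij}\bigl(\partial_i\partial'_j\ln Z+\partial_i\ln Z\cdot\partial'_j\ln Z\bigr)-\sum_iu_i\,\partial_i\ln Z\\&\le\sum_{i,j}L_{ij}\,\partial_i\partial'_j\ln Z\ \le\ \frac1K\sum_{i,j}u_i\,\partial_i\partial'_j\ln Z .\end{aligned}$$
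Now divide the second identity in (A.1) by $Z$ and differentiate with respect to $v_j$. Using (A.2) and $v\ge0$,
$$b_t\sum_iu_i\,\partial_i\partial'_j\ln Z=\partial'_j\ln Z+\sum_kv_k\,\partial'_j\partial'_k\ln Z\le1 .$$
Therefore $\phi'(t)\le n/(Kb_t)$ almost everywhere. Integrating gives $\phi(1)-\phi(0)\le\frac nK\ln(K+1)$. ∎

### A.3 Proof of Lemma 2.2

For the reverse comparison we need $\partial'_j\ln Z=1$ exactly, so we allow $v$ to have negative coordinates. For $u>0$, let
$$\Omega(H,u)=\{v:(1/u,v)\in\mathcal C_H\},\qquad\bar\Phi(H,u)=\sup_{v\in\Omega(H,u)}\{\ln Z(H;u,v)-\langle\mathbf 1,v\rangle\}.$$
Then $\Phi\le\bar\Phi$, and the objective is concave on the open convex set $\Omega(H,u)$.

*The supremum is attained.* Let $v\in\Omega(H,u)$, and add $s\ge0$ to all coordinates except the $j$-th. Then $Z$ stays positive, so its coefficient of $s^{n-1}$ is non-negative. This coefficient is
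$$\Bigl(v_j+\sum_iH_{ij}/u_i\Bigr)\prod_iu_i .$$
Thus $\Omega(H,u)$ is bounded below in every coordinate. The objective therefore tends to $-\infty$ at infinity, as well as at the boundary. So maximizers exist, and they are exactly the points of $\Omega(H,u)$ with $\partial'_jZ=Z$ for all $j$.

*Moving one entry.* We claim that for $u>0$ and $\ell\ge0$,
$$\bar\Phi(H,u+\ell e_i)\le\bar\Phi(H+\ell e_ie_j^{\mathsf T},u).\tag{A.3}$$
Let $v$ be a maximizer for the left side. For $t\in[0,1]$, put
$$H_t=H+t\ell e_ie_j^{\mathsf T},\qquad u_t=u+(1-t)\ell e_i,\qquad Z_t=Z(H_t;u_t,v).$$
No monomial of $Z$ contains both $H_{ij}$ and $u_i$, so $Z_t$ is affine in $t$. By (A.1),
$$Z_t=Z_0+t\ell\bigl(\partial_i\partial'_jZ_0-\partial_iZ_0\bigr)\ge Z_0>0 .$$
The inequality follows from (A.2) and $\partial'_jZ_0=Z_0$.

The roots of $s\mapsto Q_{H_t}((1/u_t,v)+s\mathbf 1)$ are real and depend continuously on $t$, since the leading coefficient $Q_{H_t}(\mathbf 1)$ is positive. They are negative at $t=0$, and they never equal $0$ because $Z_t>0$. Hence $v\in\Omega(H_1,u)$, and $Z_1\ge Z_0$ proves (A.3).

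*Conclusion.* Let $B=A(x,y^*)$ and $u^0=e^x$. Since $Z(B;u^0,0)=\operatorname{per}B>0$, the point $v=0$ lies in $\Omega(B,u^0)$. By the choice of $y^*$,
$$\partial'_jZ(B;u^0,0)=\sum_ie^{x_i}\operatorname{per}B^{ij}=\operatorname{per}B\cdot e^{-y^*_j}\,\frac{\sum_i\operatorname{per}A^{ij}}{\operatorname{per}A}=\operatorname{per}B .$$
So $v=0$ is a maximizer, and $\bar\Phi(B,u^0)=\ln\operatorname{per}B$. Using monotonicity of $\Phi$ in $u$, and then (A.3) once for each entry of $L$, we obtain
$$\Phi(H,r(L))\le\Phi(H,u^0+r(L))\le\bar\Phi(H,u^0+r(L))\le\bar\Phi(B,u^0)=\ln\operatorname{per}B.\qquad∎$$

### A.4 Proof of Lemma 2.3

For (2.2), keep the maximizer $v$ fixed. Then
$$\frac{Z(H(x,y);u,v)}{Z(H;\hat u,v)}=\mathbb E_M\exp\Bigl(\sum_{(i,j)\in M}(x_i+y_j)+\sum_{i\notin M}\ln q_i\Bigr),$$
and Jensen's inequality gives the claim.

For (2.3), let $v'$ be a maximizer for $\Phi(H,u)$. Both $(1/\hat u,v)$ and $(1/u,v')$ lie in $\mathcal C_H$. At the first point, $\sigma_i\,\partial\ln Q_H/\partial\sigma_i=1-a_i$. Concavity of $\ln Q_H$ therefore gives
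$$\ln Q_H(1/u,v')\le\ln Q_H(1/\hat u,v)+\sum_i(1-a_i)\Bigl(\frac1{q_i}-1\Bigr)+\sum_j(v'_j-v_j)\,\partial'_j\ln Z(H;\hat u,v).$$
Since $v$ is optimal over the non-negative orthant, the last sum is at most $\langle\mathbf 1,v'-v\rangle$. Converting from $Q_H$ back to $Z$,
$$\Phi(H,u)-\Phi(H,\hat u)\le\sum_i\Bigl(a_i\ln q_i+(1-a_i)\bigl(\ln q_i+1/q_i-1\bigr)\Bigr).$$
Finally, $\ln q+1/q-1\ge0$ for all $q>0$, so we may replace $1-a_i$ by $1$. ∎
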